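# CONVERSE DUALITY IN INFINITE NON-LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A dual programme is most useful when its solution also solves the programme from which it came. This is particularly so in infinite spaces, where it may not be known beforehand that the original programme has a solution. Hanson [1] extended the duality theory of Wolfe [2] to differentiable concave programmes in Banach spaces. His direct theorem follows quickly from the multiplier rule of Hurwicz [3]. His main result is the converse, in which the gradient of the Lagrangian is assumed to have a continuous inversion. He proves it by constructing an auxiliary programme, dualising this in turn, and appealing to the Kuhn-Tucker sufficiency theorem.

Related converse theorems are due to Huard [4] and Mangasarian [5], and Ritter [6] gave another treatment of duality in Banach spaces. The usual proof, as in Craven and Mond [7], applies a multiplier rule to the dual and requires a non-singular second derivative. A second route is to form the Lagrangian dual function, differentiate it by a theorem of Danskin's type [8], and deduce the Kuhn-Tucker conditions. The short strict converse theorem in [9, Chapter 8] assumes that the primal has a solution.

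In the present paper Hanson's converse theorem is obtained from a single chain of inequalities, (4) below. No auxiliary programme, multiplier rule, second derivative or derivative of a dual function is needed, and his assumptions of continuous differentiability and of regular constraints are dispensed with. The device of moving an optimal multiplier along a segment is borrowed from minimax theory; see the saddle-point proof of Ekeland and Temam [10, Chapter VI, Proposition 2.1], and compare Minty [11]. It applies directly to Hanson's dual once the slack in the dual constraint is shrunk at the same rate as the old multiplier.

The constraint cone is taken to be closed, and the inversion to be continuous at the optimum as the multiplier and the slack vary together. Both properties are used in the original proof, though its statement does not spell them out. Section 4 treats the other interpretations of the inversion hypothesis and shows that under the weakest of them the theorem is false.

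## 2. Notation and definitions

Let $\mathscr X,\mathscr Y,\mathscr Z$ be real Banach spaces, ordered by convex cones $P_x,P_y,P_z$ containing the origin, with $P_x$ and $P_z$ closed. A continuous linear functional is written $\geqq0$ if it is non-negative on the relevant cone. These functionals form the cones $P_u\subset\mathscr X^*$ and $P_z^*\subset\mathscr Z^*$. By the Hahn-Banach theorem, a point lies in a closed convex cone if every functional $\geqq0$ is non-negative at that point. The converse theorem needs this only for $P_z$, as does the step from (34) to (35) in [1].

Throughout, $f:\mathscr X\to\mathscr Y$ and $g:\mathscr X\to\mathscr Z$ are concave and Fréchet differentiable, and $y_0^*\geqq0$ is a fixed element of $\mathscr Y^*$. The differential of $g$ at $x$ with increment $h$ is denoted by $\delta g(x;h)$. Put

$$F(x)=y_0^*(f(x)),\qquad \Phi(x,z^*)=F(x)+z^*(g(x)).$$

For $z^*\geqq0$ the function $\Phi(\cdot,z^*)$ is concave and continuous. The *primal* problem is

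$$\text{maximise } F(x)\quad\text{subject to}\quad x\geqq0,\quad g(x)\geqq0 .$$

The direct theorem, and only that theorem, requires Hurwicz' two constraint conditions at a feasible point $x_0$.

(a) *Regularity.* If $h\ne0$, $x_0+h\geqq0$ and $g(x_0)+\delta g(x_0;h)\geqq0$, then a differentiable arc of feasible points leaves $x_0$ in the direction $h$.

(b) *Regular convexity.* The convex cone $K$ of functionals

$$(\rho,x)\mapsto z^*\big(\rho g(x_0)+\delta g(x_0;x-\rho x_0)\big)+v(x)+\alpha\rho\qquad(z^*\geqq0,\ v\geqq0,\ \alpha\geqq0)$$

on $\mathbb R\times\mathscr X$ is weak\* closed. Equivalently, $K$ contains every continuous linear functional which is non-negative wherever all members of $K$ are.

## 3. The dual problem

For $s=(x,z^*)$ define the slack $u(s)\in\mathscr X^*$ and the number $t(s)$ by

$$u(s)=-\delta_x\Phi((x,z^*);\,\cdot\,),\qquad t(s)=\Phi(x,z^*)+u(s)(x).$$

The *dual* problem of [1] is

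$$\text{minimise } t(s)\quad\text{subject to}\quad x\geqq0,\quad z^*\geqq0,\quad u(s)\geqq0 .$$

A concave function lies below its tangent, so whenever $z^*\geqq0$,

$$\Phi(\xi,z^*)+u(s)(\xi)\leqq t(s)\quad\text{for all }\xi\in\mathscr X, \tag{1}$$

with equality at $\xi=x$. If $\xi$ and $s$ are feasible in their respective problems, then $z^*(g(\xi))$ and $u(s)(\xi)$ are non-negative, and (1) gives

$$F(\xi)\leqq t(s). \tag{2}$$

Hence a feasible $x_0$ and a feasible $s_0$ with $t(s_0)\leqq F(x_0)$ are both optimal, and their values are equal.

The direct theorem is included for completeness. Its proof is in substance Hurwicz' argument, and it is not used afterwards.

**THEOREM 1.** *If $x_0$ solves the primal problem and (a) and (b) hold at $x_0$, then there exists $z_0^*$ such that $s_0=(x_0,z_0^*)$ solves the dual problem, and $t(s_0)=F(x_0)$.*

PROOF. Suppose that all members of $K$ are non-negative at $(\rho,x)$. Then $\rho\geqq0$, $x\geqq0$ and $\rho g(x_0)+\delta g(x_0;x-\rho x_0)\geqq0$. Therefore $h=(x-\rho x_0)/(1+\rho)$ satisfies $x_0+h\geqq0$ and $g(x_0)+\delta g(x_0;h)\geqq0$. By (a) and the optimality of $x_0$, we have $\delta F(x_0;h)\leqq0$.

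It follows from (b) that the functional $(\rho,x)\mapsto-\delta F(x_0;x-\rho x_0)$ belongs to $K$. Let its coefficients be $z_0^*,v,\alpha$. Setting $\rho=0$ gives $u(s_0)=v\geqq0$, so that $s_0$ is feasible. Setting $(\rho,x)=(1,x_0)$ gives $z_0^*(g(x_0))+v(x_0)+\alpha=0$, so that $t(s_0)=F(x_0)-\alpha\leqq F(x_0)$. The result follows from (2). ∎

Now let $s_0=(x_0,z_0^*)$ be feasible in the dual, and write $u_0=u(s_0)$. A *continuous inversion of $u$ at $s_0$* will mean a map $\psi:P_z^*\times P_u\to P_x$ such that

$$u(\psi(z^*,v),z^*)=v,\qquad \psi(z^*,v)\to x_0\ \text{ as }\ (z^*,v)\to(z_0^*,u_0). \tag{3}$$

This is hypothesis (ii) of [1, Theorem 2]. If the inversion is one-to-one it sends $(z_0^*,u_0)$ to $x_0$, and the limit in (3) is then its continuity at that point. Uniqueness is not otherwise needed.

**THEOREM 2.** *If $s_0=(x_0,z_0^*)$ solves the dual problem and $u$ has a continuous inversion at $s_0$, then $x_0$ solves the primal problem, and $F(x_0)=t(s_0)$.*

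PROOF. Fix $z^*\geqq0$. For $0<k<1$ put

$$z_k^*=(1-k)z_0^*+kz^*,\qquad x_k=\psi(z_k^*,(1-k)u_0).$$

Then $s_k=(x_k,z_k^*)$ is feasible, with slack $(1-k)u_0$. By the optimality of $s_0$, and then by (1) at $s_0$,

$$\begin{aligned}
t(s_0)\leqq t(s_k)&=(1-k)\big[\Phi(x_k,z_0^*)+u_0(x_k)\big]+k\,\Phi(x_k,z^*)\\
&\leqq(1-k)\,t(s_0)+k\,\Phi(x_k,z^*).
\end{aligned}\tag{4}$$

Thus $t(s_0)\leqq\Phi(x_k,z^*)$. As $k\to0$ we have $x_k\to x_0$, whence

$$t(s_0)\leqq F(x_0)+z^*(g(x_0))\quad\text{for all }z^*\geqq0. \tag{5}$$

Since $z^*$ may be multiplied by any positive number, (5) forces $z^*(g(x_0))\geqq0$. Hence $g(x_0)\geqq0$, and $x_0$ is feasible. With $z^*=0$, (5) reads $t(s_0)\leqq F(x_0)$. The result follows from (2). ∎

Note that the proof also serves for the wider dual in which $x$ and the values of $\psi$ range over all of $\mathscr X$. One prescribes the slack $(1-k)u_0+kv$, with $v\geqq0$. This adds $v(x_0)$ to the right side of (5), and so gives $x_0\geqq0$ as well.

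## 4. The inversion hypothesis

Nothing in this section is needed for Theorem 2. Its purpose is to show that no strength has been lost by expressing Hanson's hypothesis in the form (3).

Hanson's wording does not name the variables in which the inversion is continuous. In his equations (13)–(15) and (22) the multiplier and the slack move together, as they do in (3). There he prescribes only the value of the slack at $x_0$, but he takes $(x_k-x_0)/k$ to be convergent. These data are also sufficient for (4). Suppose that $s_k=(x_k,z_k^*)$ is feasible, that $x_k-x_0=O(k)$, and that $e_k=u(s_k)-(1-k)u_0$ vanishes at $x_0$. Under his assumption that $\Phi$ is continuously differentiable in $x$, we have $e_k\to0$. The only change in (4) is an added term $e_k(x_k)=e_k(x_k-x_0)=o(k)$, and (5) follows as before.

One may instead understand the hypothesis to mean that, for each fixed $z^*$, the map $x\mapsto u(x,z^*)$ has a continuous inverse on $\mathscr X^*$ which carries $P_u$ into $P_x$. No continuity in $z^*$ is then assumed. This case is contained in the following theorem.

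**THEOREM 3.** *Let $s_0=(x_0,z_0^*)$ solve the dual problem. If*

(i) *the equation $u(x,z^*)=v$ has a solution in $P_x$ for all $z^*\geqq0$ and $v\geqq0$, and*

(ii) *for all $v$ near $u_0$ in $\mathscr X^*$ the equation $u(x,z_0^*)=v$ has a solution $\chi(v)$, with $\chi(v)\to x_0$ as $v\to u_0$,*

*then $x_0$ solves the primal problem, and $F(x_0)=t(s_0)$.*

PROOF. Fix $z^*\geqq0$, and use (i) to choose a feasible $s_k=(x_k,z_k^*)$ with slack $(1-k)u_0$ as before. For small $k$ put

$$H=\Phi(\cdot,z_0^*)+u_0,\qquad w=\delta_x\Phi((x_0,z^*);\,\cdot\,),\qquad \xi_k=\chi\Big(u_0+\frac{k}{1-k}\,w\Big).$$

By (1), $H\leqq t(s_0)$, and $\xi_k$ maximises $(1-k)H+kw$. The first line of (4) and the concavity of $\Phi(\cdot,z^*)$ therefore give

$$\begin{aligned}
t(s_0)&\leqq(1-k)H(x_k)+k\big[\Phi(x_0,z^*)+w(x_k-x_0)\big]\\
&\leqq(1-k)\,t(s_0)+k\big[\Phi(x_0,z^*)+w(\xi_k-x_0)\big].
\end{aligned}$$

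Since $\xi_k\to x_0$, we obtain (5), and the proof ends as for Theorem 2. ∎

There remains the interpretation in which the inverse is continuous only on $P_u$, and only for each $z^*$ separately. The theorem is then false, as the following example shows.

Take $\mathscr X=C[0,1]$, $\mathscr Y=\mathscr Z=\mathbb R$ with the usual order, and $y_0^*=1$. With all integrals over $0\leqq\tau\leqq1$, let

$$P_x=\Big\{x:\int\tau x\,d\tau\geqq0\Big\},\qquad f(x)=-\int\tau x^2\,d\tau,\qquad g(x)=1-(x(0)-1)^2-\int(x-1)^2\,d\tau .$$

Both functions are concave and continuously differentiable. The cone $P_u$ consists of the functionals $v_c(h)=2c\int\tau h\,d\tau$ with $c\geqq0$. For a multiplier $z\geqq0$, the equation $u(x,z)=v_c$ is equivalent to

$$(z+\tau)x(\tau)=z+c\tau\quad\text{and}\quad z(x(0)-1)=0 .$$

Its only solution is $x(\tau)=(z+c\tau)/(z+\tau)$, which is to be read as the constant $c$ when $z=0$. This solution lies in $P_x$, and for each $z$ it is a continuous one-to-one function of $v_c$.

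The points $\xi_n(\tau)=\max(1-n\tau,0)$ are feasible in the primal, and $f(\xi_n)\to0$. By (2), $t\geqq0$ at every feasible point of the dual. Hence $s_0=(0,0)$, at which $u$ and $t$ vanish, solves the dual. But $g(0)=-1$, so $x_0=0$ is not feasible. Indeed the primal has no solution, since $f<0$ away from the origin.

The constraint conditions hold in this example at every feasible $x_0$. The cone $K$ is finitely generated, which gives (b). For $h$ as in (a) put $q=h(0)^2+\int h^2\,d\tau$, so that $g(x_0+\lambda h)\geqq-q\lambda^2$ for $0\leqq\lambda\leqq1$. The constant function $\mathbf 1$ has $g(\mathbf 1)=1$, so by concavity the arc $(1-q\lambda^2)(x_0+\lambda h)+q\lambda^2\mathbf 1$ is feasible for small $\lambda$, which gives (a). Thus some continuity beyond this weakest interpretation, such as that in Theorem 2 or Theorem 3, is necessary.
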